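# DETERMINISTIC ONE-PASS SCHEDULING ON NON-IDENTICAL MACHINES: PRIORITY RULES DO NOT IMPROVE THE FACTOR 4 FOR MEAN FLOW-TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clark's heuristic for mean flow-time on non-identical machines sorts the jobs and then assigns them one at a time. He conjectured a worst-case ratio below 2 and asked whether some sorting rule makes the heuristic optimal. We determine the limit of all deterministic methods of this form. With the number of machines unrestricted, the best ratio is exactly 4, which a known greedy algorithm attains without sorting. The lower bound allows any assignment rule, and it allows the priorities to be revised after every step, provided that a job's priority does not depend on the other unscheduled jobs. We also show that for every additive, superlinear measure of machine cost, a fixed deterministic sorting rule gives no advantage over on-line scheduling when the number of machines is unrestricted. Finally, for mean flow-time, the best of any fixed number of runs with fixed sorting rules has worst-case ratio at least 5/2.

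## 1. INTRODUCTION

We are to schedule $n$ independent jobs, all available at time zero, on $m$ machines without preemption. Job $i$ takes time $p_{ij}>0$ on machine $j$, and so is described by one row of an $n\times m$ array $P$. An entry $\infty$ forbids the assignment; every row has at least one finite entry. Let $F$ be the sum of the completion times in a schedule, and let $F_{OPT}$ be its least value. Each machine does best to run its jobs in shortest processing time (SPT) order, so only the assignment need be chosen.

An optimal schedule can be found in polynomial time [5]. Clark [8] studied a much simpler procedure, QAD, which takes the rows in turn and puts job $i$ on the machine minimizing $h_jp_{ij}$. Here $h_j$ is one more than the number of jobs already on machine $j$. He proved that every array has a row order for which QAD is optimal. He conjectured that sorting by decreasing row minimum gives $F/F_{OPT}<2$, and asked whether sorting by some function of a row always gives the optimum.

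It is easy to see why sorting should help. In the array

$$P=\begin{pmatrix}1&1\\1&\infty\end{pmatrix},$$

an algorithm which sees only the first row may put job 1 on machine 1 and obtain $F=3$. Taking the more constrained job first leads to $F=2$. Our question is how much can be gained in the worst case if both Clark's ordering rule and his assignment rule may be replaced.

We distinguish three kinds of algorithm. Each knows $m$, receives the jobs one at a time, and must *dispatch* each job irrevocably to a machine before receiving the next. Memory and computation are unlimited, and each machine is put in SPT order at the end.

1. An *on-line algorithm* receives the jobs in the order given and is not told $n$.
2. A *sorting algorithm* fixes a total order on all possible rows of length $m$, sorts $P$ accordingly, and runs an on-line algorithm on the sorted rows.
3. A *selection algorithm* is told $n$. Before every step it ranks all possible pairs (job number, row), using anything it has seen or done so far. It then receives the first unscheduled job in this ranking.

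The last two are versions of the fixed and adaptive priority algorithms of Borodin, Nielsen, and Rackoff [3]. The third includes the other two. It covers QAD under every deterministic row key, as well as rules of the min-min and max-min type [14]. An algorithm *has ratio* $\rho$ if its cost is at most $\rho$ times the optimum on every array. We sometimes permit random dispatching, and then use expected cost. Orders and rankings are never random.

For on-line algorithms the factor 4 is familiar. Gupta, Moseley, Uetz, and Xie [12] showed that a greedy algorithm has ratio 4, and examples with unit jobs show that it does no better [7,9]. QAD agrees with that algorithm on unit jobs, so with unfavorable tie-breaking these examples already contradict Clark's conjecture as stated. Borst and Kashaev [4] proved that no on-line algorithm for weighted completion time, even a randomized one, has ratio below 4. These bounds rely on presenting the jobs in a bad order, and do not apply when the algorithm chooses the order. The closest earlier results for priority algorithms concern other objectives: Regev's $\Omega(\log m/\log\log m)$ bound for makespan with fixed priorities [16], and the bound of Pena and Borodin for bipartite matching [15].

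Section 2 reviews the on-line upper bound. Section 3 proves the principal result, that deterministic selection algorithms cannot improve on it. Section 4 shows that sorting and on-line algorithms have the same power for a large class of cost measures. Section 5 considers the use of several sorting rules, and Section 6 lists what remains open.

## 2. ON-LINE CASE

Let GREEDY dispatch each job so that $F$ increases as little as possible. The following theorem is known; we include a short proof.

**Theorem 2-1** [12]**.** GREEDY has ratio 4, whatever the order of the rows.

*Proof.* Let $N_j(x)$ be the number of jobs on machine $j$ in the GREEDY schedule whose processing time there exceeds $x$. Define $N_j^*(x)$ likewise for an optimal schedule. Under SPT the $k$th longest job on a machine contributes $k$ times its length to $F$, so

$$F=\sum_j\int_0^\infty \frac{N_j(x)(N_j(x)+1)}{2}\,dx .$$

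The increase caused by job $i$ is at most $\int_0^{p_{ij}}(N_j(x)+1)\,dx$ for every $j$. Take for $j$ the machine of job $i$ in the optimal schedule, and sum over $i$. Since $NN^*\le N^2/4+(N^*)^2$,

$$F\le\sum_j\int_0^\infty N_j^*(N_j+1)\,dx\le \frac F2+2F_{OPT}.\qquad ■$$

## 3. WORST CASE PERFORMANCE OF SELECTION ALGORITHMS

**Theorem 3-1.** There is an absolute constant $c$ such that for every sufficiently large $m$ there is an $n=O(m\log m)$ with the following property. For every deterministic selection algorithm, some $n\times m$ array with entries in $\{1,\infty\}$ gives

$$\frac{F}{F_{OPT}}\ \ge\ 4-\frac{c}{\ln m}.\tag{1}$$

Each row of this array has $O(\log^7m)$ finite entries. The same bound holds for the expected value of $F$ under random dispatching, provided that a single ranking is fixed in advance.

As in the on-line constructions of [2,4], we use a randomly shrinking set of machines. A good schedule puts the jobs of each phase on the machines about to leave the set, which the algorithm cannot identify.

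The difficulty is that the algorithm chooses the rows. We must prevent it from choosing rows concentrated on a few machines, for these would make $F_{OPT}$ large. Yet a row withheld now can never be offered later, since the algorithm might have ranked it first. We meet both requirements with a small *reserve* of machines. They are chosen at the end of each phase and are permitted to all later jobs. Their presence makes every later row one that was on offer all along.

### 3.1 The construction

Put

$$s=\lceil\ln m\rceil,\qquad r=1-\frac1s,\qquad T=\left\lfloor\frac{s(s-1)}4\right\rfloor,\qquad k=s^5,$$

and for $0\le t\le T$ put

$$a_t=r^{-t},\qquad m_t=\left\lceil \frac{m}{a_t^2}\right\rceil,\qquad n_t=\left\lceil \frac{m}{a_t}\right\rceil,\qquad b_t=\left\lceil\frac{kn_t}{m_t-k}\right\rceil .$$

Since $a_T^2\le e^{2T/(s-1)}\le e^{s/2}<2\sqrt m$, every $m_t$ exceeds $\sqrt m/2$, and is therefore much larger than $k$.

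Write $x\approx y$ for $x=(1+O(1/s))y$, with an absolute implied constant. For $t<T$ let $\delta_t=1-m_{t+1}/m_t$, which equals $1-r^2+O(m^{-1/2})$. Then

$$m_t\approx m/a_t^2,\qquad \delta_t\approx 2/s,\qquad b_t\approx ka_t.\tag{2}$$

There are $T$ phases, numbered $0,\dots,T-1$, and phase $t$ creates $n_t$ jobs. Thus $n=\sum_{t<T}n_t\le ms+T$ is fixed in advance. We identify a row with the set of machines on which its entry is 1.

In phase $t$ there are a *live set* $X_t$ of $m_t$ machines and a reserve $Z$. They may overlap. Initially $X_0$ contains all machines and $Z$ is empty. Live machines receive marks, which are erased between phases. A live machine is *open* if it has fewer than $b_t$ marks. A set $S$ is *admissible* at a given moment if

$$Z\subseteq S\subseteq Z\cup X_t,\qquad |S|\le kT,\qquad S\text{ contains at least }k\text{ open machines}.\tag{3}$$

Phase $t$ proceeds as follows.

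1. Repeat $n_t$ times: among all pairs consisting of an unused job number in $\{1,\dots,n\}$ and an admissible set, take the first in the algorithm's current ranking. Give this job to the algorithm to dispatch. Put one mark on each of the $k$ lowest-numbered open machines in its set.
2. Add the $k$ lowest-numbered open machines to $Z$.
3. Draw $X_{t+1}$ uniformly from the $m_{t+1}$-element subsets of $X_t$, using fresh randomness.

Let $P$ be the array of the $n$ jobs so created.

**Lemma 3-1.** The construction can always be completed. When the algorithm is run on $P$, it receives and dispatches the jobs just as it did during the construction.

*Proof.* Phase $t$ makes $kn_t$ marks, so at most $kn_t/b_t\le m_t-k$ live machines cease to be open. At least $k$ are therefore open throughout. During step 1 we have $|Z|\le kt$, so $Z$ together with any $k$ open machines is admissible. Hence every step can be carried out.

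Next we show that the family of admissible sets only shrinks from one job to the next. This is clear within a phase. Let $Z$ be the reserve during step 1 of phase $t$, and let $W$ be the set added in step 2. Any set $S$ admissible in phase $t+1$ satisfies

$$Z\cup W\subseteq S\subseteq Z\cup W\cup X_{t+1}\subseteq Z\cup X_t .$$

The $k$ machines of $W$ were open throughout phase $t$. So $S$ satisfied (3) throughout step 1 of that phase.

Consequently, whenever a job was chosen, all later jobs of $P$ were among the candidates, and the chosen job was ranked ahead of them. The lemma follows by induction on the steps. ■

If the ranking is fixed in advance, the construction makes no use of the dispatching decisions. In that case $P$ depends only on the sets $X_t$, and is independent of any random choices made by the algorithm.

### 3.2 The optimal schedule

Let $D_t=X_t\setminus X_{t+1}$. Call the outcome *good* if, for every $t$, each job of phase $t$ marked at least $(1-1/s)k\delta_t$ machines of $D_t$.

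**Lemma 3-2.** The outcome is good with probability at least $1-n/m^2$. For every good outcome,

$$F_{OPT}\le(1+O(1/s))\,\frac{msT}{4}.\tag{4}$$

*Proof.* A job marks its $k$ machines before $D_t$ is drawn. The number of them in $D_t$ is therefore hypergeometric with mean $k\delta_t$. By Hoeffding's inequality [13], it falls below its mean by $k\theta$ or more with probability at most $e^{-2k\theta^2}$. Take $\theta=\delta_t/s\ge s^{-2}$. The bound is then at most $e^{-2s}\le m^{-2}$. Summing over the jobs proves the first assertion.

In a good outcome, divide each job of phase $t$ equally among the machines of $D_t$ that it marked. A machine has at most $b_t$ marks, so it receives at most

$$x_t=\left\lceil\frac{b_t}{(1-1/s)k\delta_t}\right\rceil\approx\frac{sa_t}{2}$$

jobs in this fractional assignment. By integrality of network flows, there is an assignment of whole jobs with the same bound. The sets $D_t$ are disjoint, so

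$$F_{OPT}\le\sum_{t<T}\delta_tm_t\,\frac{x_t(x_t+1)}2 .$$

By (2), each term is $\approx ms/4$. ■

### 3.3 The algorithm's schedule

Let $N_j$ be the number of jobs that the algorithm puts on machine $j$. Let $\ell(j)$ be the largest $t\le T$ with $j\in X_t$. Give machine $j$ the price $y_j=sa_T$ if it belongs to the final reserve, and $y_j=sa_{\ell(j)}$ otherwise. In either case $y_j\ge sa_{\ell(j)}$. Since $(N_j-y_j)^2\ge0$,

$$F\ \ge\ \frac12\sum_jN_j^2\ \ge\ \Lambda,\qquad\text{where}\quad\Lambda=\sum_jy_jN_j-\frac12\sum_jy_j^2.\tag{5}$$

**Lemma 3-3.** $E[\Lambda]\ge(1-O(1/s))\,msT$.

*Proof.* Consider a job of phase $t$, and condition on everything up to and including its assignment to a machine $j$.

Suppose first that $j\in X_t$. For $u>t$, machine $j$ belongs to $X_u$ with conditional probability $m_u/m_t\ge(1-1/s)r^{2(u-t)}$. Also $a_u-a_{u-1}=a_u/s$. The conditional expectation of $y_j$ is therefore at least

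$$
\begin{aligned}
s\left(a_t+\sum_{u=t+1}^T\frac{m_u}{m_t}(a_u-a_{u-1})\right)
&\ge\left(1-\frac1s\right)a_t\left(s+\sum_{i=1}^{T-t}r^i\right)\\
&=\left(1-\frac1s\right)a_t\left(2s-1-sr^{T-t+1}\right).
\end{aligned}\tag{6}
$$

If $j\notin X_t$, then (3) shows that $j$ is already in the reserve. Its price $sa_T$ is at least the left side of (6), so the same bound holds.

Multiply by $n_t\ge m/a_t$ and sum over the phases. As $\sum_{i\ge0}r^i=s$ and $T=\Theta(s^2)$,

$$E\Big[\sum_jy_jN_j\Big]\ge\left(1-\frac1s\right)m\big((2s-1)T-s^2\big)=(2-O(1/s))\,msT.\tag{7}$$

On the other hand, the final reserve has at most $kT$ machines, so in every outcome

$$\frac12\sum_jy_j^2\le\frac12\sum_{t<T}\delta_tm_ts^2a_t^2+\frac12(m_T+kT)s^2a_T^2 .$$

The first term on the right is $\approx msT$ by (2). The second is $O(ms^2)$, because $m_Ta_T^2\approx m$ and $kTa_T^2\le2s^7\sqrt m$. Since $ms^2=O(1/s)\,msT$, subtraction from (7) proves the lemma. ■

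*Proof of Theorem 3-1.* We always have $\Lambda\le nsa_T$. By Lemma 3-2, the outcomes that are not good contribute at most $n^2sa_T/m^2=o(m)$ to $E[\Lambda]$. Inequality (5) and Lemma 3-3 now give

$$E[F\mid\text{good}]\ge(1-O(1/s))\,msT .$$

Some good choice of the sets $X_t$ therefore yields at least this value of $F$. With a fixed ranking and random dispatching, some good choice yields at least this expected value, since $P$ and goodness depend only on the $X_t$.

By Lemma 3-1, this is the algorithm's actual cost on $P$. Division by (4) gives (1). Each row has at most $kT\le s^7$ finite entries. ■

Infinite entries are not essential here. Replace them by $n^2$, and for the purpose of defining $N_j$, count a job placed on such an entry as if it had been placed on its first unit entry. Any such placement makes $F\ge n^2$, so (5) and the rest of the proof remain valid.

Theorems 2-1 and 3-1 together give the answer to our question.

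**Corollary 3-1.** With $m$ unrestricted, the least ratio of a deterministic selection algorithm for mean flow-time is exactly 4. The least ratio of a sorting algorithm is also exactly 4, with or without random dispatching.

## 4. EXTENSION TO OTHER COST MEASURES

For sorting algorithms, the agreement with the on-line ratio is an instance of a general fact. Consider a cost $\Phi=\sum_j\varphi(A_j)$, where $A_j$ is the multiset of processing times on machine $j$. Assume that $\varphi(\emptyset)=0$ and that $\varphi$ is otherwise finite and positive.

Call $\Phi$ *superlinear* if for every finite set $V$ of positive numbers and every $B$ there is a $B'$ such that

$$\varphi(A)\ge B|A|-B'\tag{8}$$

for all finite multisets $A$ with elements in $V$. Total flow-time is superlinear. So is the sum of the $p$th powers of the machine loads, for any $p>1$.

**Theorem 4-1.** Let $\Phi$ be superlinear and let $\rho\ge1$. Deterministic sorting algorithms with ratio $\rho$ exist for all $m$ if and only if deterministic on-line algorithms with ratio $\rho$ exist for all $m$. The same is true when random dispatching is permitted on both sides.

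We will run many copies of a bad on-line example side by side. Each row is given extra entries, on a bounded reserve of machines, which move it to the desired part of the sorted list. Four lemmas are needed. Write $u\wedge v$ for the entrywise minimum of two rows.

**Lemma 4-1.** Let $\mu$ be a probability distribution on finitely many rows, let $0<\alpha,\varepsilon\le1$, and let $T$ be a positive integer. Put

$$L=\lceil T(1+\ln(2/\alpha))/\varepsilon\rceil,\qquad R=\lceil2L^2/\alpha\rceil .$$

Suppose that each of the sets $A_1,\dots,A_T$ contains $u_1\wedge\dots\wedge u_L$ with probability at least $\alpha$, where the $u_i$ are independent samples from $\mu$. Then there are rows $z_1,\dots,z_R$, each a minimum of $L-1$ rows in the support of $\mu$, such that

$$\Pr_{u\sim\mu}\big[\text{for every }t\text{ there is an }i\text{ with }u\wedge z_i\in A_t\big]\ge1-\varepsilon .$$

*Proof.* Let $z$ be the minimum of $L-1$ independent samples. Fix $t$, and call $u$ *poor* if $\Pr_z[u\wedge z\in A_t]<\alpha/(2L)$. Let $\beta$ be the probability that a sample is poor.

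For each $i$, the probability that $u_i$ is poor and $u_1\wedge\dots\wedge u_L\in A_t$ is at most $\alpha/(2L)$. Therefore

$$\alpha\le(1-\beta)^L+\alpha/2,$$

which gives $\beta\le\ln(2/\alpha)/L$.

Draw $z_1,\dots,z_R$ as independent copies of $z$. If $u$ is not poor, the probability that no $u\wedge z_i$ lies in $A_t$ is at most $e^{-R\alpha/(2L)}\le1/L$. Summing over $t$, the probability of failure over both $u$ and the $z_i$ is at most $T(1+\ln(2/\alpha))/L\le\varepsilon$. Some choice of the $z_i$ does at least as well. ■

The next lemma treats several orders at once, for use in Section 5. A *shop* is an ordered $M$-tuple of distinct machines.

**Lemma 4-2.** Fix positive integers $M,T,K$ and a finite nonempty set $U$ of rows of length $M$. There is a constant $c_0$ such that, for every $m\ge M$ and any $K$ total orders on rows of length $m$, we can find

- a set $Z$ of at most $c_0$ machines,
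- at least $m/(2M)-c_0$ shops, disjoint from each other and from $Z$, and
- a row $[G,u,t]$ for each of these shops $G$, each $u\in U$, and each $1\le t\le T$,

with the following properties.

1. The row $[G,u,t]$ agrees with $u$ on $G$ and is infinite outside $G\cup Z$. All its finite entries occur in rows of $U$.
2. Each of the $K$ orders is either *forward* or *backward*. In a forward order, $[G,u,t]\preceq[G',u',t']$ whenever $t<t'$. In a backward order, this holds whenever $t>t'$.

*Proof.* Let $u_G$ be the row equal to $u$ on $G$ and infinite elsewhere. Let $\mu$ be the distribution of $u_G$ when $u\in U$ and the shop $G$ are chosen uniformly and independently. Put

$$H=T^{2^K},\qquad \alpha=H^{-K},\qquad \varepsilon=\frac1{2|U|},$$

and take $L,R$ from Lemma 4-1. These numbers do not depend on $m$ or on the orders. Let $\nu$ be the distribution of the minimum of $L$ independent samples from $\mu$.

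We first find sets of rows that all the orders keep apart, using the moving-knife method [10]. Start with $H$ sets $B_1,\dots,B_H$, each equal to the support of $\nu$, and treat the orders in turn.

For the current order and $0\le l\le H$, let $Q_i(l)$ be the first row of $B_i$ at which the cumulative $\nu$-mass within $B_i$ is at least $(l/H)\nu(B_i)$. Now, for $l=1,\dots,H$, choose an index $i_l$ not yet chosen for which $Q_{i_l}(l)$ is earliest. Keep only the rows of $B_{i_l}$ from $Q_{i_l}(l-1)$ to $Q_{i_l}(l)$ inclusive. Each set retains at least the fraction $1/H$ of its mass. Since $Q_{i_l}(l)\preceq Q_{i_{l+1}}(l)$, every row kept in $B_{i_l}$ precedes or equals every row kept in $B_{i_{l+1}}$. Later shrinking preserves this relation.

At the end, every set has mass at least $\alpha$, and each order arranges the sets according to some permutation of their indices. Any sequence of $x^2$ distinct numbers has a monotone subsequence of length $x$ [11]. Applying this fact $K$ times leaves $T$ sets $A_1,\dots,A_T$ which every order arranges either forward or backward.

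Apply Lemma 4-1 to these sets. Let $Z$ consist of the machines on which some $z_i$ is finite, so that $|Z|\le RLM$. Call $G$ *usable* if for every $u\in U$ and every $t$, some $u_G\wedge z_i$ lies in $A_t$. Take that row as $[G,u,t]$.

A random shop fails to be usable with probability at most $|U|\varepsilon=1/2$. Cut a random permutation of the machines into $\lfloor m/M\rfloor$ shops. For some permutation, at least half of them are usable. Discard those that meet $Z$, and take $c_0=RLM+1$. ■

Suppose now that each of $C$ such shops $G$ is given a nonempty sequence of at most $T$ rows of $U$, each row $u$ being represented in the array by some $[G,u,t]$. Let $O_G$ be the optimal cost of this sequence on $M$ machines.

From any schedule for the array, form a *shadow schedule* by moving each job placed in $Z$ to the first permitted machine of its own shop. Let $\Phi_G$ be the cost of shop $G$ in the shadow schedule. Let $B$ be the largest cost of any schedule of at most $T$ rows of $U$. In what follows, implied constants may depend on $\Phi,M,T,K,U$, but not on $m$ or the algorithm.

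**Lemma 4-3.** If $\Phi$ is superlinear, then

$$\Phi\ge\sum_G\Phi_G-O(1),\qquad \Phi_{OPT}\le\sum_GO_G,\qquad \sum_GO_G=\Theta(C).$$

*Proof.* If $D$ jobs are placed in $Z$, at most $D$ shops differ between the two schedules. The actual cost on the shops is thus at least $\sum_G\Phi_G-BD$. By (8), the cost on $Z$ is at least $BD-c_0B'$. Adding these gives the first assertion.

The second follows by scheduling each shop optimally. The third holds because $O_G$ has only finitely many possible values, all positive. ■

We say that the shops' jobs are *presented in rounds* if all first jobs of their sequences come before all second jobs, and so on.

**Lemma 4-4.** Let $\pi$ be a distribution on nonempty sequences of at most $T$ rows of $U$, under which every deterministic on-line algorithm has expected cost at least $v$. Let $C$ shops receive independent samples from $\pi$, presented in rounds. Suppose that the decisions in round $t$ depend only on the samples truncated to their first $t$ rows, and on data independent of the samples. Then, with probability $1-O(C^{-1/3})$,

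$$\sum_G\Phi_G\ge Cv-C^{2/3}.$$

*Proof.* Fix the independent data, and extend each sequence to length $T$ with blanks. At the start of round $t$, reveal the $t$th symbol of each shop's sequence, one shop at a time. Then make the assignments of that round.

At any moment, let $V_G$ be the least conditional expected final value of $\Phi_G$ that an on-line continuation can achieve, given the symbols and shadow assignments of $G$ so far. Initially $V_G\ge v$, and finally $V_G=\Phi_G$.

An assignment cannot decrease $V_G$. By independence, revealing a symbol changes $V_G$ by an amount of mean zero given the entire past. This amount has absolute value at most $B$. Thus $\sum_G\Phi_G$ is at least $Cv$ plus a sum of $CT$ martingale differences, and that sum has variance at most $CTB^2$. Chebyshev's inequality completes the proof. ■

*Proof of Theorem 4-1.* An on-line algorithm keeps its ratio when its input is sorted. Conversely, suppose that for some $M$ no on-line algorithm on $M$ machines has ratio $\rho$. We show that for large $m$ no sorting algorithm does.

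An on-line algorithm specifies a machine, or a distribution on machines, for every history. These specifications form a compact product space, in which success on any one input is a closed condition. Hence there is a finite set $I$ of nonempty inputs such that no algorithm achieves ratio $\rho$ on all of $I$. Let $U$ be the set of rows occurring in $I$, and let $T$ be the greatest length of an input in $I$.

Apply Lemma 4-2 with $K=1$ to the order used by the sorting algorithm. Reversing the indices $t$ if necessary, we may assume that the order is forward. The number $C$ of shops tends to infinity with $m$. If the $t$th row $u$ of shop $G$ is represented by $[G,u,t]$, the sorted array presents the jobs in rounds. Equal rows are interchangeable and may be listed by round.

*Deterministic dispatching.* Consider the finite game in which an adversary presents at most $T$ rows of $U$, stopping when he pleases. The scheduler cannot guarantee ratio $\rho$, so the adversary has a strategy that forces a greater ratio. As there are finitely many plays, this strategy forces ratio at least some $\rho'>\rho$.

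Play this strategy in every shop against the shadow assignments. In round $t$, obtain the next row $u$ of each unfinished shop $G$, sort the rows $[G,u,t]$, and let the algorithm dispatch them. The entire list so produced is sorted, so this is the algorithm's run on the resulting array. We have $\Phi_G\ge\rho'O_G$ in each shop. Lemma 4-3 gives

$$\Phi/\Phi_{OPT}\ge\rho'-O(1/C),$$

which exceeds $\rho$ for large $m$.

*Random dispatching.* By the minimax theorem for finite games, there are a distribution $\pi$ on $I$ and a number $\rho'>\rho$ such that every deterministic on-line algorithm has expected cost at least $\rho'w$. Here $w$ is the expected optimum under $\pi$.

Give the shops independent samples from $\pi$. Lemmas 4-3 and 4-4 yield $E[\Phi]\ge C\rho'w-o(C)$ and $E[\Phi_{OPT}]\le Cw$. For large $m$, some array therefore violates the ratio $\rho$. ■

As an application, take $\Phi$ to be the sum of the squared machine loads. The best deterministic on-line ratio, with $m$ unrestricted, is $3+2\sqrt2$. The upper bound is from [1] and the lower bound from [6].

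**Corollary 4-1.** With $m$ unrestricted, the least ratio of a deterministic sorting algorithm for the sum of squared loads is exactly $3+2\sqrt2$.

## 5. PERFORMANCE OF SEVERAL RULES TOGETHER

Clark's experiments show that different sorting rules win on different arrays. It is natural to run several and keep the best schedule. Even this cannot secure the factor 2.

**Theorem 5-1.** Fix $K$ and $\varepsilon>0$, and let $m$ be sufficiently large. For any $K$ deterministic sorting algorithms on $m$ machines, there is one array with entries in $\{1,\infty\}$ on which all $K$ have

$$\frac F{F_{OPT}}\ge\frac52-\varepsilon .$$

*Proof.* An on-line algorithm uses the fixed ranking by job number. Apply Theorem 3-1, with random dispatching, on a sufficiently large fixed number $M$ of machines. Only finitely many arrays are involved. The minimax theorem therefore gives a distribution $\pi$ on them, with expected optimum $w$, under which every deterministic on-line algorithm has expected flow-time at least $(4-\varepsilon)w$. Let $U$ be the set of their rows and $T$ their number of jobs.

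Apply Lemma 4-2 to the $K$ orders. Divide the shops into two groups of $C$ each, discarding one shop if necessary. Give every shop an independent sample from $\pi$. Represent its $t$th row $u$ by $[G,u,t]$ in the first group, and by $[G,u,T+1-t]$ in the second.

An algorithm with a forward order receives the first group in rounds. One with a backward order receives the second group in rounds. In either case the other group's samples are independent data, so Lemma 4-4 applies. With probability tending to 1, the group received in rounds has shadow cost at least $(4-\varepsilon)Cw-o(C)$.

The shadow cost of the other group is at least the sum of its $O_G$. By Chebyshev's inequality, this sum is within $C^{2/3}$ of $Cw$ for each group, with probability tending to 1.

Since $K$ is fixed, these events hold for all $K$ algorithms at once on some array. Lemma 4-3 then gives, for each algorithm,

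$$F\ge(5-\varepsilon)Cw-o(C),\qquad F_{OPT}\le2Cw+o(C).\qquad ■$$

In particular, suppose that an adviser may inspect the whole array and pass a fixed number $b$ of bits to a deterministic sorting algorithm. The bits may determine both its order and its dispatching rule. Taking $K=2^b$ shows that the worst-case ratio is still at least $5/2$.

## 6. CONCLUSION

Clark's theorem guarantees an order in which a very simple dispatching rule is optimal. Yet a deterministic rule that ranks each job from its own data and the history of the computation cannot guarantee a factor below 4 for all $m$, whatever dispatching rule accompanies it. Clark's suspicion that more information about the array might be needed is thus correct. For deterministic one-pass methods, such information is needed even to improve on the guarantee available with no ordering at all.

Several questions remain. Our lower bounds do not cover random rankings, and they do not determine the best ratio for a small fixed number of machines. For the best of $K\ge2$ sorting algorithms, we have placed the optimal ratio only between $5/2$ and 4. Finally, Theorem 4-1 is proved only for fixed orders, and it would be interesting to know whether it extends to selection algorithms.

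## REFERENCES

1. Awerbuch, B., Azar, Y., Grove, E. F., Kao, M.-Y., Krishnan, P., and Vitter, J. S. Load Balancing in the $L_p$ Norm. Proc. FOCS, 1995.

2. Azar, Y., Naor, J., and Rom, R. The Competitiveness of On-Line Assignments. J. Algorithms 18, 1995.

3. Borodin, A., Nielsen, M. N., and Rackoff, C. (Incremental) Priority Algorithms. Algorithmica 37, 2003.

4. Borst, S., and Kashaev, D. Improved Online Load Balancing in the Two-Norm. arXiv:2511.03345; SODA 2027.

5. Bruno, J., Coffman, E. G., and Sethi, R. Scheduling Independent Tasks to Reduce Mean Finishing Time. Comm. ACM 17, 1974.

6. Caragiannis, I. Better Bounds for Online Load Balancing on Unrelated Machines. Proc. SODA, 2008.

7. Caragiannis, I., Flammini, M., Kaklamanis, C., Kanellopoulos, P., and Moscardelli, L. Tight Bounds for Selfish and Greedy Load Balancing. Algorithmica 61, 2011.

8. Clark, D. Scheduling Independent Tasks on Non-Identical Parallel Machines to Minimize Mean Flow-Time. Department of Computer Science, Carnegie-Mellon University, June 1974. AD-784 894.

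9. Correa, J. R., and Queyranne, M. Efficiency of Equilibria in Restricted Uniform Machine Scheduling with Total Weighted Completion Time as Social Cost. Naval Research Logistics 59, 2012.

10. Dubins, L. E., and Spanier, E. H. How to Cut a Cake Fairly. Amer. Math. Monthly 68, 1961.

11. Erdős, P., and Szekeres, G. A Combinatorial Problem in Geometry. Compositio Math. 2, 1935.

12. Gupta, V., Moseley, B., Uetz, M., and Xie, Q. Greed Works: Online Algorithms for Unrelated Machine Stochastic Scheduling. Math. Oper. Res. 45, 2020.

13. Hoeffding, W. Probability Inequalities for Sums of Bounded Random Variables. J. Amer. Statist. Assoc. 58, 1963.

14. Ibarra, O. H., and Kim, C. E. Heuristic Algorithms for Scheduling Independent Tasks on Nonidentical Processors. J. ACM 24, 1977.

15. Pena, N., and Borodin, A. On Extensions of the Deterministic Online Model for Bipartite Matching and Max-Sat. Theoret. Comput. Sci. 770, 2019.

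16. Regev, O. Priority Algorithms for Makespan Minimization in the Subset Model. Inform. Process. Lett. 84, 2002.
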